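# A FINITE-SAMPLE ANALYTICAL TEST FOR PRE-VALIDATION

Claude

*Autonomous unpublished manuscript*

Pre-validation compares a prediction rule built from high-dimensional data with established predictors on the same sample. The null distribution of its $t$-statistic depends on the rule, and Höfling and Tibshirani (2008) asked whether one analytical test could serve many rules. We give a randomized test whose p-value is a closed formula computed from six runs of pre-validation. Under a Gaussian linear null model with unknown coefficients and variance, it is valid for every rule, sample size, number of folds and level. A version for binary outcomes is valid under exchangeability within clinical strata. We study power in the linear model with fixed numbers of folds and clinical predictors. For nondegenerate high-dimensional rules satisfying a Hölder stability condition, and for alternatives sufficiently close to the null, the test is asymptotically equivalent to the one based on the true null distribution of $t$. For the elastic net and for gene screening, on Gaussian designs with dimension proportional to the sample size $n$, this holds at levels as small as $\exp(-n^c)$ for some $c>0$.

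**1. Introduction.** Suppose that gene expression data have been used to build a predictor of disease outcome, and we want to know whether it adds anything to the clinical predictors. Pre-validation (PV), due to Tibshirani and Efron (2002), predicts each of $K$ folds from the others and enters the predictions in a regression with the clinical variables. No outcome is used in its own prediction. Each outcome does affect the predictions in the other folds, however, and this invalidates the usual test of the regression coefficient.

Höfling and Tibshirani (2008) found the nonnormal limit of the $t$-statistic for least squares in fixed dimension. In simulations they observed levels as high as 0.053 at a nominal 0.01, and they recommended a permutation test. Their discussion leaves open whether an analytical test can cover a large number of internal models without a separate derivation for each.

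Later work offers three kinds of answer.

- *Limit theory.* Shang et al. (2025) treat least squares and ridge regression in fixed dimension, allow the two sets of predictors to be correlated, and use a bootstrap for other rules. For related cross-fitted statistics, He and Yan (2026) obtain nonnormal limits. Fava (2026) proves asymptotic normality under stability and locality conditions, without assuming Gaussian data, and estimates the variance by resampling. These guarantees are asymptotic and restrict the rule.
- *Less use of the data, or worst-case corrections.* Split likelihood ratios [Wasserman, Ramdas and Balakrishnan (2020)] are valid for every rule, as are tests that predict each fold from earlier folds only [see Du et al. (2026)]. For ordinary cross-validation, Du et al. show that any fixed inflation of the standard error by less than $\sqrt K$ fails for some rule at small levels.
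- *Monte Carlo tests.* Permutation tests and, in the Gaussian model, rotation tests [Langsrud (2005)] apply to every rule. Their p-values cannot reach $\alpha$ with fewer than $1/\alpha$ runs of PV.

In this article we show that, in the Gaussian linear model, a bounded number of runs can give both validity for every rule and full asymptotic power for stable high-dimensional rules. The starting point is that moving one fold of outcomes along its own pre-validated predictions preserves volume, whatever the rule. We use such moves to exchange the test statistic with an independent normal variable. The exchange is imperfect, but its error is an observable change in a sum of squares, and an explicit factor corrects for it.

Several ingredients come from elsewhere. The moves are the additive coupling layers of Dinh, Krueger and Bengio (2014). The identity used for the correction is of the kind found by Creutz (1988) and Jarzynski (1997). Valid p-values from Markov moves and from importance weights are due to Besag and Clifford (1989) and Harrison (2012), and the removal of nuisance parameters by random substitution goes back to Durbin (1961). To our knowledge, the resulting test and its guarantees are new.

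Section 2 sets up the notation. Section 3 describes the test and establishes its level. Section 4 studies power, and Section 5 discusses the limitations. Proofs are in the Appendix.

**2. Pre-validation.** Let $y\in\mathbb R^n$ be the outcome, $X$ the $n\times p$ matrix of internal predictors and $Z$ the matrix of external predictors. Let $P$ be the projection onto the column space of $Z$, let $Q=I-P$, and assume that $d=\operatorname{rank}Q\ge2$. We condition throughout on $X$, $Z$, the $K\ge2$ folds and any random seeds of the rule. Folds and seeds are chosen without using $y$. The null hypothesis is

$$y=Z\gamma+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$

with $\gamma$ and $\sigma>0$ unknown. Any relation between $X$ and $Z$ is allowed.

For $x\in\mathbb R^n$, write $x_k$ for the block in fold $k$, $x_{-k}$ for the rest and $|x|$ for the Euclidean norm. Call a measurable map $f:\mathbb R^n\to\mathbb R^n$ a *PV map* if each block $f_k(x)$ depends only on $x_{-k}$. The pre-validated predictor $y\mapsto\tilde y(y)$ of any rule is a PV map, provided that all selection and tuning are done within the training folds. A *run* consists of $K$ fits of the rule. The usual statistic $t$ is the $t$-statistic of $\tilde y$ in the regression of $y$ on $(\tilde y,Z)$, taken to be 0 if it is undefined.

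Given a PV map $f$ and a number $h$, the *sweep* $\Psi_hx$ is computed as follows:

1. Start from $x$.
2. For $k=1,\dots,K$ in turn, replace $x_k$ by $x_k-hf_k(x)$, evaluating $f_k$ at the current vector.

A sweep costs one run. Each of its steps translates one block by an amount determined by the other blocks. It is therefore invertible and, by Fubini's theorem, preserves Lebesgue measure. No continuity of $f$ is needed.

**3. The test and its level.**

3.1. *Linear external model.* Fix $b>0$ and let $\bar\Phi$ be the standard normal upper tail. Draw $\xi,W,W'\sim N(0,I_n)$ and $N\sim N(0,1)$, independently of each other and of the data.

1. *Standardize.* Put $\hat\sigma=|Qy|/\sqrt d$ and $U=P\xi+|Q\xi|\,Qy/|Qy|$.
2. *Center the rule (one run).* Compute $\tilde y_W=\tilde y(Py+\hat\sigma W)$ and define
$$f(x)=\frac{\tilde y(Py+\hat\sigma x)-P\tilde y_W}{|Q\tilde y_W|},\qquad F(x)=\langle x,f(x)\rangle .$$
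A zero denominator is replaced by 1. The sweeps below use this $f$.
3. *Estimate the variance (two runs).* Put $\tau^2=|\Psi_1W'|^2-|W'|^2+2F(W')$ if this is positive, and $\tau=1$ otherwise.
4. *Exchange (three runs).* Put
$$h=\frac{F(U)/\tau-N}{\tau},\qquad U'=\Psi_hU,\qquad T=\frac{F(U')}{\tau}+\tau h,$$
$$\Delta=\tfrac12\bigl(|U'|^2+T^2-|U|^2-N^2\bigr).$$
5. *Report*
$$\hat p=\Bigl(1+\frac1b\Bigr)\exp\{(1+b)\max(\Delta,0)\}\,\bar\Phi(T).\tag{2}$$

To see the idea, suppose that a sweep of length $h$ lowers $F$ by about $h\tau^2$. Then Step 4 moves the standardized statistic $F/\tau$ to the value $N$, while $T$ takes over its old value. If little else changes, $\Delta$ is near 0 and (2) is nearly a normal p-value. The level of the test does not depend on this approximation.

THEOREM 1. *Under (1), for every PV map $\tilde y$, every $2\le K\le n$, every $b>0$ and every $\alpha\in(0,1)$,*
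$$\Pr(\hat p\le\alpha)\le\alpha .$$

PROOF. See Appendix A.1. □

A safeguard is available without further fitting. Under (1), each $p_k=\bar\Phi(\langle U_k,f_k(U)\rangle/|f_k(U)|)$ is a valid single-split p-value, where $p_k=1$ if $f_k(U)=0$. By Bonferroni's inequality, $\min\{(1+1/b)\hat p,\ (1+b)K\min_kp_k\}$ is also valid. It detects a signal that is strong enough in one fold even when $\Delta$ is large.

3.2. *Binary outcomes.* Now let $y\in\{0,1\}^n$, and group the patients into strata with identical rows of $Z$. The null hypothesis is that the conditional law of $y$ is invariant under permutations within strata. This holds for any logistic model in $Z$. It also holds for i.i.d. patients whenever the outcome is independent of the internal predictors given the external ones. The construction is meant for discrete $Z$.

Let $\pi_i$ be the observed proportion of ones in the stratum of patient $i$. Patients with $\pi_i\in\{0,1\}$ keep their labels throughout and are omitted from the vectors below. For the others, define

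$$V(x)=\sum_i x_i\bigl(1\{x_i>0\}-\pi_i\bigr).$$

Under the density proportional to $e^{-V}$, the coordinates are independent asymmetric Laplace variables with $\Pr(x_i>0)=\pi_i$. We change the test in three ways:

1. Draw $\xi,W,W'$ from this density. Form $U$ by rearranging $\xi$ within each stratum, uniformly at random subject to giving the largest values to the patients with $y_i=1$.
2. In Step 2, apply the rule to the labels $1\{x_i>0\}$ in place of $Py+\hat\sigma x$, and let $P$ project onto the stratum indicators. Use the logistic score $F(x)=\sum_i(1\{x_i>0\}-\pi_i)f_i(x)$.
3. In Steps 3 and 4, replace each squared norm $|x|^2$ by $2V(x)$.

THEOREM 2. *If $y$ is exchangeable within strata, the modified test satisfies $\Pr(\hat p\le\alpha)\le\alpha$ for every rule, $K$, $b>0$ and $\alpha\in(0,1)$.*

PROOF. See Appendix A.1. □

**4. Analytical results on power.** We return to the linear model. Let $n\to\infty$ with $K$ and the rank of $Z$ fixed. Everything else may depend on $n$. Fix $(\gamma,\sigma)$ and write $\Pr_0$ for the law (1). Our benchmark is the *oracle p-value*

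$$p^\circ=S(t),\qquad S(x)=\Pr\nolimits_0(t\ge x).$$

It is what unlimited simulation from the null model would give if $\gamma$ and $\sigma$ were known.

4.1. *Stable rules.* Let $s$ be a median of $|Q\tilde y|$ under $\Pr_0$, and suppose that $s>0$. We assume that there are constants $a\in(0,1]$ and $C_0$, and sequences $D\in[1,n]$, $r\in[D^{-1/2},1]$ and $H$, with the following properties.

(A1) *Stability.* For each $k$ there is a set $\mathcal G_k$ with $\Pr_0(y_{-k}\notin\mathcal G_k)\le e^{-H}$ such that, for $y_{-k},y'_{-k}\in\mathcal G_k$,
$$|\tilde y_k(y)-\tilde y_k(y')|\le C_0\,s\Bigl(r+\frac{|y_{-k}-y'_{-k}|}{\sigma\sqrt D}\Bigr)^a .$$

(A2) *High dimension.* With $\delta=(r^a\sqrt{n/D})^a$, we have $H/\log n\to\infty$ and $w=\delta\sqrt H\to0$.

(A3) *Nondegeneracy.* $\Pr_0(|t|\ge1/C_0)\ge1/C_0$.

Here $D$ is an effective dimension, and $r$ allows the rule to jump. A rule with Lipschitz constant $\Lambda\le s/\sigma$ satisfies (A1) with $a=1$, $D=\min\{n,s^2/(\sigma\Lambda)^2\}$ and $r=D^{-1/2}$. In that case (A2) can be met whenever $D/\sqrt{n\log n}\to\infty$.

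Let $\Pr_1$ be any law of $y$, Gaussian or not, and let $\mathrm{KL}=E_1\log(d\Pr_1/d\Pr_0)$. Measure the error in the nuisance estimates by
$$A=|Py-Z\gamma|/\sigma+\sqrt n\,|\hat\sigma/\sigma-1| .$$

THEOREM 3. *Assume (A1)–(A3) and $\mathrm{KL}=o(H)$. There is a constant $C$ such that, with $\Pr_1$-probability tending to 1, for all $b\ge1$,*
$$\Bigl|\log\frac{\hat p}{p^\circ}\Bigr|\le\frac1b+Cbw\,(t^2+A^2+\log n).$$

PROOF. See Appendix A.4. □

Since the bound concerns the ratio of the p-values, it remains informative at very small levels.

COROLLARY 1. *Let $\alpha=\alpha_n\le1/2$ and $\ell=\log(n/\alpha)$. In addition to the assumptions of Theorem 3, suppose that $A^2=O_P(\ell)$ under $\Pr_1$, that $b\to\infty$ and that $bw\ell\to0$. Then for some $\kappa_n\to0$,*
$$\Pr\nolimits_1\{p^\circ\le(1-\kappa_n)\alpha\}-o(1)\le\Pr\nolimits_1(\hat p\le\alpha)\le\Pr\nolimits_1\{p^\circ\le(1+\kappa_n)\alpha\}+o(1).$$
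*The condition on $A$ holds automatically if $\mathrm{KL}=O(\ell)$.*

PROOF. See Appendix A.4. □

4.2. *Two examples.* Let the entries of $X$ be i.i.d. $N(0,1)$, with $p/n$ bounded away from 0 and $\infty$. Let $Z$ and the folds be nonrandom, with fold sizes differing by at most one. Take $\sigma=1$ and $|Z\gamma|^2=O(n)$. Consider rules $\tilde y_k=X_k\hat\beta_k$ of the following two kinds.

- *Elastic net.* For fixed $\lambda_1\ge0$ and $\lambda_2>0$, $\hat\beta_k$ minimizes
$$\frac{|y_{-k}-X_{-k}\beta|^2}{2n}+\frac{\lambda_1\|\beta\|_1}{\sqrt n}+\frac{\lambda_2|\beta|^2}{2}.$$
- *Gene screening.* For fixed $q\in(0,1)$, $\hat\beta_k$ keeps the $\lceil qp\rceil$ entries of $X_{-k}^Ty_{-k}/n$ that are largest in absolute value and sets the rest to 0. This rule is discontinuous.

PROPOSITION 1. *In this setting, (A1)–(A3) hold for all $X$ in a set of probability tending to 1. For the elastic net we may take $\delta=n^{-1/2}$ and any $H$ with $\log n\ll H\ll n$. For gene screening we may take $\delta=n^{-1/30}$ and any $H$ with $\log n\ll H\ll n^{1/15}$.*

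PROOF. See Appendix A.5. □

With $b=\log n$, Corollary 1 therefore covers the cases in Table 1. In the second row, $\mathrm{KL}=|\mu|^2/2$ and $A=O_P(1+|\mu|^2/\sqrt n)$. The other rows include the random effects model $y=Z\gamma+X\beta+\varepsilon$ with $\beta\sim N(0,\theta I_p/n)$ and $\theta^2=O(\ell/n)$. At the level $\exp(-n^c)$, a Monte Carlo p-value needs $\exp(n^c)$ runs, while (2) still needs six.

TABLE 1
*Cases of Section 4.2 in which the test matches the oracle at levels $\exp(-n^c)\le\alpha\le1/2$*

| Rule | Alternatives | Choice of $H$ | Range |
|---|---|---|---|
| Elastic net | any law with $\mathrm{KL}=O(\ell)$ | $\ell\log n$ | $c<1/3$ |
| Elastic net | $y=Z\gamma+\mu+\varepsilon$, $P\mu=0$, $\mu^T\mu=O(\sqrt{n\ell})$ | $\sqrt{n\ell}\,\log n$ | $c<1/5$ |
| Gene screening | any law with $\mathrm{KL}=O(\ell)$ | $\ell\log n$ | $c<1/45$ |

**5. Discussion.** Under the Gaussian linear null, one formula gives a valid test for every internal model. The only property of the rule that it uses is the one that defines pre-validation. Conditions on the rule enter through the power, so a user who misjudges the stability of a rule may lose power but keeps the level.

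The results have limits. The test is randomized, and Theorem 1 needs Gaussian errors. Equivalence with the oracle is not proved for binary outcomes, for growing $K$, or for rules of low effective dimension such as least squares with fixed $p$. In these cases, and for signals beyond the range of Theorem 3, $\Delta$ may be large and the safeguard of Section 3.1 is advisable. The power results are asymptotic and we report no simulations, so the best choice of $b$ in small samples remains to be studied.

## APPENDIX: PROOFS

**A.1. The level.**

PROOF OF THEOREM 1. Under (1), $Qy/|Qy|$ is uniform on the unit sphere in the range of $Q$ and is independent of $(Py,\hat\sigma)$. Hence, given $(Py,\hat\sigma,W,W')$, the pair $(U,N)$ is standard Gaussian in $\mathbb R^{n+1}$. We condition on these variables, which fixes $\tau$ and the PV map $f$.

Step 4 is the composition
$$(U,N)\mapsto(U,h)\mapsto(U',h)\mapsto(U',T).$$
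The first and third maps fix the vector component and are affine in the scalar component, with slopes $-1/\tau$ and $\tau$. The second is a sweep for each $h$. So the composition is a bijection that preserves Lebesgue measure. Since $e^{-\Delta}$ is the ratio of the Gaussian densities at $(U',T)$ and $(U,N)$, every measurable $\psi\ge0$ satisfies
$$E\,[e^{-\Delta}\psi(U',T)]=E\,\psi(U,N).\tag{3}$$

Put $\alpha'=\alpha b/(1+b)$. If $\hat p\le\alpha$, then $\bar\Phi(T)\le\alpha'$ and $e^{\Delta}\le\{\alpha'/\bar\Phi(T)\}^{1/(1+b)}$. By (3),
$$\Pr(\hat p\le\alpha)\le E\Bigl[e^{-\Delta}\Bigl\{\frac{\alpha'}{\bar\Phi(T)}\Bigr\}^{1/(1+b)}1\{\bar\Phi(T)\le\alpha'\}\Bigr]=\int_0^{\alpha'}\Bigl(\frac{\alpha'}x\Bigr)^{1/(1+b)}dx=\alpha.\qquad\square$$

PROOF OF THEOREM 2. Condition on the $\pi_i$. In each stratum the set of ones is a uniform subset of the given size, independently across strata. The order statistics of $\xi$ are thus assigned by independent uniform permutations, so $U$ has density proportional to $e^{-V}$ and is independent of $(W,W',N)$. Step 4 still preserves Lebesgue measure, and $e^{-\Delta}$ is again the ratio of the joint densities. Hence (3) holds, and the rest of the proof is unchanged. □

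**A.2. Smooth approximation.** From now on take $\sigma=1$, which is no loss, and let $n$ be large. The constants $c$, $C$ and those in $O(\cdot)$ do not depend on $n$. Unless stated otherwise, $x\sim N(0,I_n)$ and probabilities are computed under the null.

Call an event *rare* if its probability is at most $Ce^{-cH}$. A union of $n^C$ rare events with common constants is rare. Put
$$\eta=r^a,\qquad \omega=\eta\sqrt{n/D},\qquad L=\omega^{a-1}/\sqrt D .$$
Then $\omega\ge r$, $\delta=\omega^a$ and
$$n^{-1/2}\le\eta\le\delta,\qquad L\le r^{a-1}/\sqrt D\le\eta,\qquad \sqrt n\,L\eta=\delta.\tag{4}$$
In particular $\sqrt{H/n}\le w\to0$, and $\{|x|>3\sqrt n\}$ is rare.

We use two facts repeatedly. The first is Gaussian concentration [Boucheron, Lugosi and Massart (2013)]: a $\Lambda$-Lipschitz function of $x$ differs from its mean by more than $\lambda\Lambda$ with probability at most $2e^{-\lambda^2/2}$. The second follows by conditioning on $x_{-k}$: every PV map $\psi$ satisfies
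$$\Pr\bigl(|\langle x_k,\psi_k\rangle|>\lambda|\psi_k|\bigr)\le2e^{-\lambda^2/2},\qquad E\langle x,\psi\rangle^2\le K\,E|\psi|^2.\tag{5}$$

Call a PV map $f$ *regular* if there are smooth PV maps $g$ and $u$, with $|g|,|u|\le C$, such that:

- $g$ is $CL$-Lipschitz and $u$ is $C\eta$-Lipschitz;
- off a rare event, $|f-g|\le C\delta$ and $|f-u|\le C\eta$.

Thus $g$ is the smoother approximation and $u$ the closer one. Write
$$G_k=\langle x_k,g_k\rangle,\qquad G=\sum_kG_k,\qquad v_{kl}=E\,G_kG_l,\qquad v=E\,G^2.$$
By (5), $G$ is sub-Gaussian with bounded constants, and $\langle x_k,f_k\rangle=G_k+O(w)$ off a rare event.

LEMMA A1. *Assume (A1) and (A2). For some nonrandom $m$ in the range of $P$, the map $f^0(x)=\{\tilde y(Z\gamma+x)-m\}/s$ is regular. Off a rare event,*
$$|Qf^0(\varepsilon)|=1+O(w),\quad |Pf^0(\varepsilon)|=O(w),\quad t=G(\varepsilon)+O\{w(1+|G(\varepsilon)|+A)\}.$$
*If (A3) also holds, then $v\ge c$.*

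PROOF. Regard $\tilde y_k/s$ as a function of $x_{-k}$. For $\omega'\ge r$, take a maximal $\omega'\sqrt D$-separated subset of the set on which (A1) holds. On this subset the function is Lipschitz with constant $2C_0(\omega')^{a-1}/\sqrt D$. By Kirszbraun's theorem, a Lipschitz map between subsets of Euclidean spaces extends to the whole space with the same constant. By maximality and (A1), the extension is within $4C_0(\omega')^a$ of $\tilde y_k/s$ on the set where (A1) holds.

Take $\omega'=\omega$ for $g_k$ and $\omega'=r$ for $u_k$. Subtract the constant $m/s=E\,Pu$ from both maps. By concentration, off a rare event, $|Pf^0|=O(w)$ and $|Qf^0|$ is within $Cw$ of a constant. That constant is $1+O(w)$, because $|Qf^0|$ has median 1.

It follows that projecting each block of $g$ and $u$ onto the ball of radius 2 changes them only on a rare event. Convolving with a smooth density supported in the unit ball then changes them by $O(\eta)$. Both operations preserve the PV property and the Lipschitz bounds. So $f^0$ is regular.

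Finally, $t=Y/\hat\sigma_1$, where
$$Y=\frac{\langle\varepsilon,f^0\rangle-\langle P\varepsilon,Pf^0\rangle}{|Qf^0|},\qquad \hat\sigma_1^2=\frac{|Q\varepsilon|^2-Y^2}{d-1}.$$
The variable $A$ is sub-Gaussian with bounded constants. Off a rare event, $Y=G+O\{w(1+|G|+A)\}$ and $Y^2\le CH$, so $\hat\sigma_1=1+O(\sqrt{H/n})$. This gives the expansion of $t$. In particular $t-G\to0$ in probability, and (A3) implies $v\ge c$. □

The next lemma controls the derivative of the statistic along the predictions. This quantity is familiar from Stein's method [Nourdin and Peccati (2009); see also Bellec and Zhang (2021)]. The change of variables in Step 2 is classical [Üstünel and Zakai (2000)].

LEMMA A2. *Let $f$ be regular and put $\Gamma_{kl}=\langle\nabla_{x_l}G_k,u_l\rangle$. Off a rare event, $\Gamma_{kl}=v_{kl}+O(w)$ and $|f_k|^2=v_{kk}+O(w)$ for all $k,l$.*

PROOF. Since $u_l$ does not depend on $x_l$, integration by parts gives $E\Gamma_{kl}=E\,G_k\langle x_l,u_l\rangle$. This is $v_{kl}+O(\delta)$, because $E|u-g|^2\le C\delta^2$. The functions $\Gamma_{kk}=\langle g_k,u_k\rangle$ and $|g_k|^2$ are $C\eta$-Lipschitz, and $E|g_k|^2=v_{kk}$. It remains to show that $\Gamma_{kl}$ concentrates at its mean when $k\ne l$.

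Let $x_*$ denote the blocks other than $k$ and $l$, and put $J=\partial g_k/\partial x_l$. Then $\Gamma_{kl}=x_k^TJu_l$, and $J$ does not depend on $x_k$. Define
$$B=E(u_lx_k^T\mid x_*),\qquad B'=E(g_kx_l^T\mid x_*).$$
By Bessel's inequality, both matrices have Frobenius norm at most $C$ and are $C\eta$-Lipschitz in $x_*$ for that norm. Also $B=E(\partial u_l/\partial x_k\mid x_*)$, so $\|B\|_{\rm op}\le C\eta$. We integrate out the variables in three steps.

*Step 1.* Fix $x_{-k}$. In $x_k^TJu_l$, replace the leading $x_k$ by its projection onto the ball of radius $3\sqrt n$. This changes the function only on a rare event and changes its mean by $O(L)$. By (4), the new function of $x_k$ has Lipschitz constant at most $CL+C\sqrt nL\eta\le C\delta$. So, off a rare event, $\Gamma_{kl}$ is within $Cw$ of
$$E(\Gamma_{kl}\mid x_{-k})=\operatorname{tr}(BJ).$$

*Step 2.* Fix $x_*$ and put $\psi(x_l)=Bg_k$, so that $\operatorname{tr}(BJ)=\operatorname{div}\psi$. We have
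$$|\psi|\le C\eta,\qquad \|\nabla\psi\|_F\le C\eta,\qquad \|\nabla\psi\|_{\rm op}\le C\eta^2.$$
Take $\lambda=\pm\sqrt H/\eta$. Then $\|\lambda\nabla\psi\|_{\rm op}\le Cw\le1/2$, so $x_l\mapsto x_l+\lambda\psi$ is a diffeomorphism. Hence
$$E\bigl[\exp\{-\lambda\langle x_l,\psi\rangle-\lambda^2|\psi|^2/2\}\det(I+\lambda\nabla\psi)\bigm|x_*\bigr]=1 .$$
The power series of the logarithm gives $\log\det(I+R)\ge\operatorname{tr}R-\|R\|_F^2$ when $\|R\|_{\rm op}\le1/2$. Therefore
$$E\bigl[\exp\{\lambda(\operatorname{div}\psi-\langle x_l,\psi\rangle)\}\bigm|x_*\bigr]\le e^{CH}.$$
By Markov's inequality, $\operatorname{div}\psi=\langle B^Tx_l,g_k\rangle+O(w)$ off a rare event.

The function $|B^Tx_l|$ is $C\eta$-Lipschitz and has mean at most $\|B\|_F$. Replace $B^Tx_l$ by its projection onto the ball of radius $\|B\|_F+1$. This changes $\langle B^Tx_l,g_k\rangle$ only on a rare event, changes its mean by $O(\eta)$, and makes it $C\eta$-Lipschitz. So, off a rare event, it is within $Cw$ of its conditional mean, which is $\operatorname{tr}(BB')=E(\Gamma_{kl}\mid x_*)$.

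*Step 3.* The function $\operatorname{tr}(BB')$ is $C\eta$-Lipschitz in $x_*$. It is therefore within $Cw$ of $E\Gamma_{kl}$ off a rare event. □

**A.3. Sweeps and exchanges.**

LEMMA A3. *Let $f$ be regular and $F(x)=\langle x,f(x)\rangle$. There is $c_1>0$ such that for each $h$ with $h^2\le c_1H$, off a rare event,*
$$F(\Psi_hx)=G(\Psi_hx)+O(w),\qquad G(\Psi_hx)=G(x)-hv+O(w|h|),$$
$$|\Psi_hx|^2=|x|^2-2hG(x)+h^2v+O\{w(1+h^2)\}.$$
*All constants are uniform in $h$.*

PROOF. Let $\bar f_k=f_k$ where $|f_k-u_k|\le C\eta$, and $\bar f_k=u_k$ elsewhere. Then $\bar f$ is a bounded PV map that is everywhere within $C\eta$ of $u$ and equals $f$ off a rare event. Let $x=x^0,x^1,\dots,x^K$ be the stages of the sweep with $\bar f$. For $\theta\in[0,1]$, put $x^{l,\theta}=(1-\theta)x^{l-1}+\theta x^l$.

Given the other blocks, a full or partial step translates one block by at most $C|h|$. The image of the Gaussian measure under this step has a likelihood ratio with second moment at most $e^{Ch^2}$. Applying the Cauchy–Schwarz inequality at most $K$ times gives, for any measurable set $\mathcal B$,
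$$\Pr(x^{l,\theta}\in\mathcal B)\le e^{Ch^2}\Pr(x\in\mathcal B)^{2^{-K}}.\tag{6}$$
If $c_1$ is small, a statement that holds at $x$ off a rare event thus holds at each given $x^{l,\theta}$ off a rare event. In particular, the sweeps with $f$ and $\bar f$ agree off a rare event.

Put $I_{kl}=\langle\nabla_{x_l}G_k,\bar f_l\rangle$. Since $\bar f_l$ is constant during step $l$,
$$G_k(x^l)-G_k(x^{l-1})=-h\int_0^1I_{kl}(x^{l,\theta})\,d\theta .$$
We have $|I_{kl}-\Gamma_{kl}|\le C\eta(1+L|x|)$. So (4) and Lemma A2 give $|I_{kl}-v_{kl}|\le Cw$ off a rare event. Also $|I_{kl}|\le C(1+|x|)$ everywhere. By (6) and the Cauchy–Schwarz inequality,
$$E\int_0^1\bigl(|I_{kl}(x^{l,\theta})-v_{kl}|-Cw\bigr)_+\,d\theta\le C\sqrt n\,e^{-cH}.$$
Since $w\ge n^{-1/2}$, Markov's inequality shows that the integral exceeds $w$ only on a rare event. Thus, off a rare event,
$$G_k(x^j)=G_k(x)-h\sum_{l\le j}v_{kl}+O(w|h|)\qquad\text{for all }j,k.$$

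By (6), the relations $\langle x_k,f_k\rangle=G_k+O(w)$ and $|f_k|^2=v_{kk}+O(w)$ also hold at every $x^j$ off a rare event. Taking $j=K$ gives the first two claims. For the third, expanding the square gives
$$|x^k|^2-|x^{k-1}|^2=-2hG_k(x)+h^2\Bigl(2\sum_{l<k}v_{kl}+v_{kk}\Bigr)+O\{w(1+h^2)\}.$$
Sum over $k$ and use $v_{kl}=v_{lk}$. □

LEMMA A4. *Let $f$ be regular with $v\ge c$, and let $\tau^2=v+O(w)$ be fixed. Apply Step 4 to a standard Gaussian pair $(U,N)$, and put $\rho_0=1+|G(U)|+|N|$. There is $c_2>0$ such that off a rare event, whenever $\rho_0^2\le c_2H$,*
$$T=G(U)/\sqrt v+O(w\rho_0),\qquad G(U')/\sqrt v=N+O(w\rho_0),\qquad\Delta=O(w\rho_0^2).$$

PROOF. Given $U$, the step $h$ has a density bounded by a constant. By Fubini's theorem, the event that $h^2\le c_1H$ and the conclusions of Lemma A3 fail at $(U,h)$ is rare.

Put $Y=G(U)/\sqrt v$. Off a rare event, $h\sqrt v=Y-N+O(w\rho_0)$, so $h^2\le c_1H$ if $c_2$ is small. Substitution in Lemma A3 gives the first two claims. It also gives
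$$|U'|^2-|U|^2=-2(Y-N)Y+(Y-N)^2+O(w\rho_0^2)=N^2-Y^2+O(w\rho_0^2),$$
which proves the third. □

The exchange also determines the far tail of the oracle distribution.

LEMMA A5. *Assume (A1)–(A3), let $v$ be as in Lemma A1, and let $M=o(H)$. Uniformly over real $x$ with $x^2\le M$,*
$$\log S(x)=\log\bar\Phi(x/\sqrt v)+O\{w(x^2+\log n)\}.$$

PROOF. Put $\lambda=x^2+\log n$. Apply Step 4 to $(\varepsilon,N)$ with the map $f^0$ and $\tau=\sqrt v$. Let $\mathcal E$ be the event that the conclusions of Lemmas A1 and A4 hold and that $G^2+N^2+A^2\le C_1\lambda$. For any fixed $C_1$ and large $n$, we have $\Pr(\mathcal E^c)\le Ce^{-cC_1\lambda}$.

On $\mathcal E$, we have $|\Delta|\le C'w\lambda$, where $C'$ depends on $C_1$. Each of $|t-G|$, $|T-G/\sqrt v|$ and $|G(U')/\sqrt v-N|$ is at most $\kappa=C'w\sqrt\lambda$. So (3) gives
$$\Pr(G\ge x-\kappa,\ \mathcal E)\le e^{C'w\lambda}\,\bar\Phi\{(x-\kappa)/\sqrt v-\kappa\},$$
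$$\Pr\{N\ge(x+\kappa)/\sqrt v+\kappa,\ \mathcal E\}\le e^{C'w\lambda}\Pr(G\ge x+\kappa).$$
Consequently,
$$e^{-C'w\lambda}\,\bar\Phi\Bigl(\frac{x+\kappa}{\sqrt v}+\kappa\Bigr)-2\Pr(\mathcal E^c)\le S(x)\le e^{C'w\lambda}\,\bar\Phi\Bigl(\frac{x-\kappa}{\sqrt v}-\kappa\Bigr)+\Pr(\mathcal E^c).$$

As $w\to0$, both leading terms eventually exceed $e^{-C_2\lambda}$, with $C_2$ independent of $C_1$. Choose $C_1$ so large that $\Pr(\mathcal E^c)\le e^{-(C_2+1)\lambda}$. Its relative contribution is then $O(1/n)=O(w)$. The result follows from $|(\log\bar\Phi)'(z)|\le1+|z|$. □

**A.4. Comparison with the oracle.**

PROOF OF THEOREM 3. Choose $M=o(H)$ with $\mathrm{KL}+\log n=o(M)$. Let $g,u,G,v$ belong to $f^0$, and put $\rho^2=t^2+A^2+\log n$. We first work under $\Pr_0$ and prove the bound, off a rare event, on
$$\mathcal E=\Bigl\{t^2+A^2\le M,\quad |N|+|P\xi|+\bigl||Q\xi|-\sqrt d\bigr|\le\sqrt{\log n}\Bigr\}.$$

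*The map used by the test is regular.* Condition on $\zeta=P\varepsilon$ and $\hat\sigma$, with $A^2\le M$. The likelihood ratio of $N(\zeta,\hat\sigma^2I)$ to $N(0,I)$ has second moment
$$\{1-(\hat\sigma^2-1)^2\}^{-n/2}\exp\{|\zeta|^2/(2-\hat\sigma^2)\}\le e^{CM}.$$
So rare sets have rare preimages under $x\mapsto\zeta+\hat\sigma x$. The map in Step 2 is
$$f(x)=\{f^0(\zeta+\hat\sigma x)-m'\}/s',$$
where $m'=Pf^0(\zeta+\hat\sigma W)$ and $s'=|Qf^0(\zeta+\hat\sigma W)|$. By Lemma A1, $|m'|=O(w)$ and $s'=1+O(w)$ for $W$ outside a rare set. Condition on such a $W$.

Then $f$ is regular, with uniform constants. Its approximations are $g^*(x)=\{g(\zeta+\hat\sigma x)-m'\}/s'$ and the same transform of $u$. Put $G^*(x)=\langle x,g^*(x)\rangle$. Since $E|g^*-g|^2\le Cw^2$, (5) gives $E(G^*)^2=v+O(w)$.

Lemma A3 with $h=1$ now gives $\tau^2=v+O(w)$ for $W'$ outside a rare set. Condition on such a $W'$. The pair $(U,N)$ is still standard Gaussian, so Lemma A4 applies to $f$.

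*The statistic $G^*(U)$ is close to $t$.* Off a rare event,
$$|\langle\varepsilon,g(\theta\varepsilon+\zeta')-g(\varepsilon)\rangle|\le Cw\,(1+\sqrt n|\theta-1|+|\zeta'|)\tag{7}$$
for all $|\theta-1|\le1$ and all $\zeta'$ in the range of $P$ with $|\zeta'|\le\sqrt n$. For fixed $(\theta,\zeta')$ this follows from (5), because the difference is a PV map of norm at most $C\eta(|\theta-1||\varepsilon|+|\zeta'|)$. A union bound covers a grid of mesh $1/n$, which has at most $n^C$ points. Passing to the nearest grid point costs $O(\eta)$ when $|\varepsilon|\le3\sqrt n$. This proves (7).

By Step 1 of the test,
$$U=\theta_1\varepsilon+\zeta_1,\qquad \zeta+\hat\sigma U=\theta_2\varepsilon+\zeta_2,$$
where $\theta_1=|Q\xi|/|Q\varepsilon|$, $\theta_2=|Q\xi|/\sqrt d$, $\zeta_1=P\xi-\theta_1\zeta$ and $\zeta_2=\zeta+\hat\sigma\zeta_1$. On $\mathcal E$, we have $\sqrt n|\theta_i-1|+|\zeta_i|\le C\rho$.

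Put $\hat g=g(\theta_2\varepsilon+\zeta_2)$. On $\mathcal E$ and off a rare event, Lemma A1 gives $|G(\varepsilon)|\le C\rho$ and $|P\hat g|\le Cw+C\eta\rho\le Cw$. Using (7) and $\rho/\sqrt n\le w$, we obtain
$$s'G^*(U)=\theta_1\langle\varepsilon,\hat g\rangle+\langle\zeta_1,P\hat g\rangle-\langle P\xi,m'\rangle=G(\varepsilon)+O(w\rho).$$
Hence $G^*(U)=t+O(w\rho)$, and Lemma A4 yields
$$T=t/\sqrt v+O(w\rho),\qquad\Delta=O(w\rho^2).\tag{8}$$
It follows from (2) that, for $b\ge1$,
$$|\log\hat p-\log\bar\Phi(t/\sqrt v)|\le1/b+Cbw\rho^2.$$
Lemma A5 turns this into the claimed bound.

*Passage to $\Pr_1$.* The auxiliary variables have the same law under both hypotheses, so including them does not change $\mathrm{KL}$. The data processing inequality gives, for any event $\mathcal B$,
$$\Pr\nolimits_1(\mathcal B)\le\frac{\mathrm{KL}+\log2}{\log\{1/\Pr_0(\mathcal B)\}}.\tag{9}$$
So rare events have $\Pr_1$-probability tending to 0. The same holds for $\{t^2+A^2>M\}$, whose null probability is at most $Ce^{-cM}$ by Lemma A1. The condition on $N$ and $\xi$ in $\mathcal E$ holds with probability tending to 1. □

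PROOF OF COROLLARY 1. Work on the event of probability tending to 1 found above, and distinguish three cases.

If $|t|\le\sqrt{\log n}$, Theorem 3 gives $\log(\hat p/p^\circ)=o_P(1)$.

If $t<-\sqrt{\log n}$, then $p^\circ\ge S(-\sqrt{\log n})\to1$ by Lemma A5. Also $\hat p\ge\bar\Phi(T)=1-o_P(1)$ by (8). So neither test rejects.

If $t>\sqrt{\log n}$, Lemma A5 gives $t^2\le C\log(1/p^\circ)$. Therefore
$$\log(1/\hat p)=\{1+O(bw)\}\log(1/p^\circ)+o_P(1).$$

Since $bw\log(1/\alpha)\to0$, the inequalities follow for $\kappa_n$ tending to 0 slowly enough. Finally, (9) and the sub-Gaussian null tail of $A$ give $A^2=O_P(1+\mathrm{KL})$. □

**A.5. The two examples.**

PROOF OF PROPOSITION 1. If an event has probability tending to 1 jointly in $(X,y)$, then by Markov's inequality its conditional probability tends to 1 uniformly for $X$ in a set of probability tending to 1. We use this without further comment. We also restrict to designs with $\|X\|_{\rm op}\le C\sqrt n$.

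Fix $k$ and put $z=X_{-k}^Ty_{-k}/\sqrt n$. Given $y$, its entries are i.i.d. centered normal with variance $\nu^2+O_P(n^{-1/2})$, where $\nu^2=E|y_{-k}|^2/n\in[c,C]$.

*Scale.* For both rules, with probability tending to 1,
$$c\le|\hat\beta_k|\le C,\qquad\langle\hat\beta_k,z\rangle\ge c\sqrt n.\tag{10}$$
For screening this holds because the selected entries carry at least a fraction $q$ of $|z|^2$. For the elastic net, the optimality condition is
$$(z-\lambda_1\varsigma)/\sqrt n=(X_{-k}^TX_{-k}/n+\lambda_2I)\hat\beta_k,$$
where $\varsigma$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta_k$. It gives
$$C|\hat\beta_k|^2\ge n^{-1}\sum_j(|z_j|-\lambda_1)_+^2\ge c,\qquad \langle\hat\beta_k,z\rangle\ge\lambda_2\sqrt n\,|\hat\beta_k|^2,$$
and (10) follows. Given $y$ and $X_{-k}$, we have $\tilde y_k\sim N(0,|\hat\beta_k|^2I)$. Hence $|P\tilde y|=O_P(1)$, and $s$ is of exact order $\sqrt n$.

*Stability of the elastic net.* Strong convexity makes $\hat\beta_k$ Lipschitz in $y_{-k}$ with constant $\|X\|_{\rm op}/(n\lambda_2)$. So (A1) holds everywhere with $a=1$, $D=n$ and $r=n^{-1/2}$.

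*Stability of screening.* The $L^1$-Wasserstein distance between the empirical law of the $z_j$ and $N(0,\nu^2)$ is $O_P(n^{-1/2})$. For fixed $X$ it is $Cn^{-1/2}$-Lipschitz in $y_{-k}$. Let $\mathcal G_k$ be the set where this distance is at most $n^{-2/5}$ and $|y_{-k}|\le C\sqrt n$. By concentration, its complement has conditional probability at most $\exp(-cn^{1/5})$.

On $\mathcal G_k$, the two distribution functions differ by at most $Cn^{-1/5}$, since the normal density is bounded. The selection threshold is therefore within $Cn^{-1/5}$ of the upper $q$-quantile $\theta$ of $|N(0,\nu^2)|$.

Take score vectors $z,z'$ arising from $\mathcal G_k$, put $\kappa=|z-z'|/\sqrt n\le C$, and let $\omega'\ge n^{-1/5}$. A gene selected for exactly one of the two vectors satisfies $||z_j|-\theta|\le C\omega'$ or $|z_j-z_j'|>\omega'$. There are at most $Cn\{\omega'+(\kappa/\omega')^2\}$ such genes. Each contributes at most $C(1+|z_j-z_j'|^2)/n$ to the squared distance between the coefficient vectors. Thus
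$$|\hat\beta_k-\hat\beta_k'|^2\le C\{\kappa^2+\omega'+(\kappa/\omega')^2\}.$$
Taking $r=n^{-3/10}$ and $\omega'=(r+\kappa)^{2/3}$ proves (A1) with $a=1/3$ and $D=n$. For both rules, the stated values of $\delta$ and condition (A2) follow.

*Nondegeneracy.* We may now use the part of Lemma A1 that does not need (A3). Put $R=|X^Ty|^2/(2n^{3/2})$. For fixed $X$, we have $E|\nabla R|^2\le C$, so $\operatorname{Var}R\le C$ by the Gaussian Poincaré inequality. The contribution of fold $k$ to $n^{3/2}\langle\tilde y,\nabla R\rangle$ is
$$\sqrt n\,\hat\beta_k^TX_k^TX_kz+\langle X_kX_k^TX_k\hat\beta_k,\ y_k\rangle .$$

Condition on $y$ and $X_{-k}$, and let $n_k$ be the size of fold $k$. The first term is $\sqrt n\,n_k\langle\hat\beta_k,z\rangle+O_P(n^{3/2})$. The second is $O_P(n^{3/2})$, because $X_kX_k^TX_k\hat\beta_k$ has a rotation invariant law and norm $O_P(n^{3/2})$. By (10), $\langle\tilde y/s,\nabla R\rangle\ge c$ with probability tending to 1.

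Return to fixed $X$. Since $m/s=P\tilde y/s-Pf^0\to0$, a positive lower bound also holds for $\langle g,\nabla R\rangle$ with probability tending to 1. This variable is bounded in $L^2$, so integration by parts gives
$$\operatorname{Cov}(G,R)=E\langle g,\nabla R\rangle\ge c .$$
Hence $v\ge c$. As $EG^4\le C$ and $t-G\to0$ in probability, the Paley–Zygmund inequality gives (A3). □
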